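# Sound Statistical Model Checking for Expected Rewards in Stochastic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** To bound an expected reachability reward from above, a statistical model checker must know how much reward lies on paths too long to be sampled. Budde et al. showed how to obtain this knowledge for finite Markov chains, and conjectured that their argument extends to other finite systems that reach their goal almost surely. We determine how far it extends for stochastic automata with deterministic, uniform and exponential delays. The tail of the path length is either geometric or at least polynomial, and it is decidable which case holds. Consequently, one procedure is sound on all automata whose path length has finite moments of every order. No fixed order suffices: for every $K$, no procedure can soundly report finite upper bounds on all automata with a finite $K$-th moment, even given the full model and unlimited samples. With at most one deterministic clock, almost-sure reachability does suffice, also for Weibull, lognormal and similar delays.

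## 1 Introduction

Statistical model checking (SMC) analyses a probabilistic model by simulating it. It is *sound* if the interval it reports contains the true value with at least the advertised probability. SMC is often the only usable method for models with timeouts, periodic tasks or non-exponential lifetimes, so its results can rarely be checked by other means.

Soundness is delicate for expected reachability rewards, because rare long paths may dominate the expectation. Budde et al. [9] resolve this for finite discrete-time Markov chains (DTMCs). There, the path length has a geometric tail whose constants can be read off the model, so long paths can be cut off with a known error. They conjecture [9, Remark 1] that finiteness and almost-sure reachability of the goal make this work for other systems as well. Their fallback is a method that gives converging lower bounds and leaves the upper bound at $\infty$.

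However, the non-Markovian models that motivate SMC are finite only in their syntax: they have finitely many locations and clocks, but uncountably many states. We study the conjecture for the standard such model, *stochastic automata* (SA), also known as generalised semi-Markov processes.

**Our contribution** is to show where sound SMC for these models ends. Let $N$ be the number of steps to the goal.

- For deterministic, uniform and exponential delays, we prove a **dichotomy** (Theorem 1). A decidable condition, *robustness*, gives $N$ a geometric tail with computable constants. If it fails, some moment of $N$ is infinite. The mere promise that all moments are finite thus yields sound SMC, for any number of clocks.
- This is **sharp** (Theorem 3). For any fixed $K$, the promise $\mathbb E(N^K)<\infty$ does not allow any procedure to give finite sound upper bounds. Six deterministic clocks and one uniform or exponential clock suffice. So the conjecture fails for SA, and no other statistical method or model analysis can repair it.
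- Robustness also gives sound SMC for **general continuous delays** with finite mean, where tails need not be geometric (Theorem 2). With at most one deterministic clock, robustness follows from almost-sure reachability (Proposition 1).

**Our focus** is on what can be guaranteed at all. Like the bound for DTMCs in [9], our constants are too large for practical use, and we report no experiments.

**Related work.** The closest work is by Brázdil et al. [8]. They show that two deterministic clocks can make the region graph misleading. They also prove uniform reachability estimates for *single-ticking* processes, in which only one deterministic clock may recur periodically. They assume densities that are positive and continuous on their closed support, which excludes lognormal and non-exponential Weibull laws. Bertrand et al. [4] place such results in a general framework. These conditions are sufficient, whereas ours is also necessary for geometric tails. Glynn and Haas [14] derive limit theorems from moment conditions on continuous clocks. The use of geometric tails to approximate rewards appears in [1]. Recent work treats SA by abstraction [12] and discrete-event systems by proof rules [17]. The follow-up [10] to [9] still gives only lower bounds for means of unbounded rewards.

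Related undecidability results use a controlling player [2], variables with different slopes [6], or unbounded program variables [16]. Our automata have none of these. In addition, they must terminate with $K$ finite moments even when the machine they simulate does not halt.

## 2 Background

We write $\mathbb E(X;A)$ for $\mathbb E(X\mathbf 1_A)$. By $\mathrm{Geo}(p)$ we denote the number of trials up to the first success, which satisfies $\mathbb E(\mathrm{Geo}(p)^K)\le K!\,p^{-K}$.

**Models.**

**Definition 1.** A *stochastic automaton* consists of a finite set $\mathit{Loc}$ of locations, one of them initial, a set $C$ of $n\ge1$ clocks with delay laws $\mu_c$, rewards $R\colon \mathit{Loc}\to\mathbb Q_{\ge0}$, and a transition function $T\colon \mathit{Loc}\times2^C\to \mathit{Dist}(\mathit{Loc}\times2^C\times2^C)$ with rational probabilities.

At time $0$ no clock is running. In each *step*, time advances to the earliest expiry of a running clock, and the set $E$ of clocks expiring then stops running. If no clock is running, no time passes and $E=\varnothing$. In location $\ell$, a triple is then drawn from $T(\ell,E)$. It gives the next location, clocks to stop, and clocks to (re)start with independent delays.

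Every clock is of one of three kinds:

- a *timer* has a fixed positive integer delay;
- a *bounded* clock has an atomless law whose support is an interval $[a_c,b_c]$ with integer endpoints;
- a *free* clock has an atomless law with support $[0,\infty)$ and finite mean.

Rational constants can be scaled to integers. Distribution functions and means are assumed computable from the model. Let $B\ge1$ be an integer bounding all timer delays and all $b_c$. Let $p_{\min}$ be the least positive probability in $T$, and $r_{\max}$ the largest reward.

An SA is *elementary* if its bounded clocks are uniform and its free clocks are exponential with rational rates. This covers DTMCs and continuous-time Markov chains with concurrent timeouts.

**Properties.** Fix $G\subseteq\mathit{Loc}$. Let $\ell_i$ be the location after step $i$ and let $N=\min\{i\mid \ell_i\in G\}$. We estimate $E_{\diamond G}=\mathbb E(\mathit{PR})$, where $\mathit{PR}=\sum_{i=0}^N R(\ell_i)$. Path lengths are *geometric* if $\mathbb P(N>k)$ decays exponentially in $k$. Following [9], an *$\varepsilon$-bounding set* is an event on which $\mathit{PR}$ is bounded and whose complement contributes less than $\varepsilon$ to $\mathbb E(\mathit{PR})$.

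**Statistical model checking.** A *procedure* is a randomised algorithm that receives the model's description and may simulate the model. It is *sound* on a class of models if, for every model in the class and all $\varepsilon>0$ and $\gamma<1$, it returns an interval of width at most $2\varepsilon$ that contains $E_{\diamond G}$ with probability at least $\gamma$.

## 3 Sound SMC for Robust Automata

Two periodic timers can remember a real number forever, namely their offset. This mechanism, identified in [8], already breaks geometric path lengths.

**Example 1.** A timer restarts itself at every integer time and each time launches a clock that is uniform on $[0,1]$. The first sample $x$ is remembered by starting a second periodic timer at time $x$. The goal is entered when a later sample is below $x$. This happens almost surely, but it takes more than $k$ further periods with probability $\int_0^1(1-x)^k\,\mathrm dx=1/(k+1)$.

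If the goal is instead entered when two consecutive samples lie on the same side of $x$, then path lengths are geometric, since $x^2+(1-x)^2\ge\frac12$. In both automata the goal always remains reachable, and neither is single-ticking.

### 3.1 Robustness

A *configuration* $\xi$ records the location, the current time, the running clocks, and the *deadlines*, which are the expiry times of the running timers and bounded clocks. Expiry times of free clocks stay hidden. The *phase* of a time is its residue on the circle $\mathbb R/\mathbb Z$. The phases of the current time and of the deadlines cut the circle into at most $n+1$ open arcs, the *gaps* of $\xi$.

A *move* is a step in which we choose the random outcomes. If a free clock is running, we may let it expire at any later time before all deadlines; we must do so for one of them if there is no deadline. Otherwise time advances as usual. At the resulting time $t$, we pick a triple of positive probability, and a deadline in $(t+a_c,t+b_c)$ for each started bounded clock $c$.

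The at most $n+1$ times chosen in a move are *fresh*. Their phases must differ from each other and from those of the source configuration. A *trace* is a finite sequence of moves. It is *generic* if all its fresh phases differ from each other and from those of its first configuration. Almost surely, every prefix of an execution is a generic trace. A configuration is *reachable* if it ends a trace from the initial configuration that avoids $G$.

**Definition 2.** A trace is *confined* to $J\subseteq\mathbb R/\mathbb Z$ if all its fresh phases lie in $J$. An SA is *robust* if, for every reachable configuration $\xi$ and every gap $J$ of $\xi$, some trace confined to $J$ leads from $\xi$ to $G$.

The first automaton of Example 1 violates this condition with $J=(x,1)$. The second satisfies it.

Let $\Phi$ be the group of increasing bijections $\varphi\colon\mathbb R\to\mathbb R$ with $\varphi(t+1)=\varphi(t)+1$. These maps preserve comparisons of time differences with integers, so they map traces to traces with the same discrete choices.

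A *region* is a $\Phi$-orbit of pairs $(\xi,J)$, where $J$ is an open arc or the whole circle. By piecewise linear interpolation, a region is determined by the location, the running clocks, the integer parts of the times left until the deadlines, and the circular order of all phases and the endpoints of $J$. For either kind of $J$, the number of regions is thus at most
$$D=|\mathit{Loc}|\,(B+2)^n\,(n+3)^{n+2}.$$
We put $K_0=n(D+1)$. Regions are due to Alur and Dill [3], and we take their description as orbits from [5]. Singling out one gap corresponds to choosing a corner of a region as in [7].

**Lemma 1.**

(a) If $\xi$ is reachable, then some $\Phi$-image of $\xi$ is reachable by a generic trace with at most $D$ moves.

(b) Let $J$ be an open arc or the whole circle. If a trace confined to $J$ leads from $\xi$ to $G$, then so does a generic one with at most $D$ moves, each lasting at most $B$.

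The *history* consists of the configurations and discrete choices so far. An index $i<N$ is *$A$-calm* if, after step $i$, every running non-exponential free clock has age at most $A$.

Let $\omega(\eta,H)$ be the infimum of $1$ and all $\mu_c(I)$, where $c$ is not a timer and $I\subseteq[0,H]$ is an interval of length $\eta$ in the support of $\mu_c$. Each such $I$ contains one of finitely many grid intervals of positive mass. So we can compute a positive lower bound on $\omega(\eta,H)$.

**Lemma 2.** Let $0<\eta\le\frac12$. Let $\rho$ be a trace from $\xi$ with at most $D$ moves and duration at most $H$, whose fresh phases are at distance at least $2\eta$ from each other and from the phases of $\xi$. Given a history that ends in $\xi$ at an $A$-calm index, the execution continues with a $\Phi$-image of $\rho$ in which no time is displaced by $\eta$ or more with probability at least
$$p_{\min}^D\;\omega(\eta,A+H+2)^{K_0}.$$

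Both lemmas are proved in App. A.1.

**Lemma 3.** For a robust SA and any $A\in\mathbb N$, we can compute $p_A>0$ such that, given any history for which $i$ is $A$-calm, $N\le i+D$ holds with probability at least $p_A$.

*Proof.* The longest gap $J$ of the current configuration has length at least $1/(n+1)$. Robustness and Lemma 1(b) give a generic trace to $G$ with at most $(n+1)D$ fresh phases, all in $J$. Space them evenly in $J$ by a map in $\Phi$ that fixes all times with phase outside $J$. The duration is then at most $H=BD+1$. Apply Lemma 2 with $1/\eta=2(n+1)((n+1)D+1)$. ∎

### 3.2 Geometric Path Lengths

**Theorem 1.** Robustness is decidable. For an elementary SA, the following hold.

(a) If it is robust, then $\mathbb P(N>jD)\le(1-p_0)^j$ for all $j\in\mathbb N$.

(b) If it is not robust, then there is $c>0$ with $\mathbb P(N>k)\ge c\,k^{-K_0}$ for all $k\ge1$.

Hence, for elementary SA, four conditions are equivalent: robustness, geometric path lengths, finiteness of all moments of $N$, and $\mathbb E(N^{K_0})<\infty$.

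*Proof (sketch, full proof in App. A.2).* Part (a) is Lemma 3. For (b), take a gap that violates robustness. With probability of order $g^{K_0}$, the automaton reaches a configuration in which this gap covers all but a fraction $O(g)$ of the circle. It must then wait about $1/g$ steps for a phase outside the gap.

### 3.3 Bounding Expected Rewards

With general laws, robustness does not imply geometric path lengths: consider a timer that ticks until a lognormal clock expires. It still yields bounding sets.

**Theorem 2.** Given a robust SA and $\varepsilon>0$, we can compute $t$ such that $\{N\le 2t\}$ is an $\varepsilon$-bounding set.

*Proof (sketch, full proof in App. A.3).* Lemma 3 bounds the number of calm indices. Every other index is charged to a clock that has grown old. For large $A$, the clocks started in one step incur an expected charge of at most $\frac12$.

**Proposition 1.** An SA with at most one timer and $\mathbb P(N<\infty)=1$ is robust.

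The proof is in App. A.4.

**Corollary 1.** One procedure is sound on all robust SA. In particular, it is sound on all elementary SA for which every moment of $N$ is finite, and on all SA with at most one timer that reach $G$ almost surely.

*Proof.* Take $t$ from Theorem 2. The variable $\mathit{PR}\cdot\mathbf 1_{N\le2t}$ lies in $[0,(2t+1)r_{\max}]$ and can be sampled in $2t$ steps. Hoeffding's inequality [15] gives a $\gamma$-confidence interval of width $\varepsilon$ for its mean. Add $\varepsilon$ to the upper end. ∎

The last case includes automata with only continuous clocks, as in [13], provided their laws are of the kinds in Sec. 2.

## 4 No Sound SMC from Finitely Many Moments

Fix an integer $K\ge1$. Let $\mathcal M_K$ be the class of SA that have six timers of delay $1$, one clock uniform on $[0,1]$, reward $1$ in every location, and $\mathbb E(N^K)<\infty$. All of them reach $G$ almost surely and have finite $E_{\diamond G}$.

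**Theorem 3.** Let $\gamma>\frac12$. There is no procedure $\mathcal A(M,k)$, with a parameter $k\in\mathbb N$ and output in $\mathbb Q\cup\{\infty\}$, such that for all $M\in\mathcal M_K$:

(i) $\mathbb P(\mathcal A(M,k)\ge E_{\diamond G})\ge\gamma$ for every $k$, and

(ii) $\mathbb P(\mathcal A(M,k)<\infty)>\frac12$ for at least one $k$.

The same holds if the uniform clock is replaced by an exponential one.

One may think of $k$ as the number of samples. Condition (ii) asks for no precision at all. The proof builds automata in $\mathcal M_K$ whose expected reward exceeds the halting time of a given counter machine.

### 4.1 Computing with Phases

A *phase program* has finite control and five registers $x_1,x_2,y,w,z\in[0,1]$. It can *draw* a uniform number $u$, compare it with every register, and store it in one. Between two draws, it may perform a bounded number of other operations: branch with rational probabilities, set a register to $0$ or $1$, swap registers, or stop. To *toss $z$* is to draw $u$ and report heads if $u<z$.

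**Lemma 4.** A phase program can be translated into an SA with six timers of delay $1$ and one uniform or exponential clock. If $W$ is the number of draws until the program stops, then $N\ge W$, and $\mathbb E(W^K)<\infty$ implies $\mathbb E(N^K)<\infty$.

*Proof.* A reference timer restarts itself at each integer time, and launches the uniform clock if that clock is not running. The phase at which this clock expires is the draw $u$. A register with value in $(0,1)$ is a self-restarting timer with that phase.

The location records the control state, which timer holds which register, which registers equal $0$ or $1$, and which timers have expired since the last integer time. The last item determines the comparisons with $u$. Storing $u$ means restarting a timer at that moment. Stopping means entering $G$. Each period has at most seven steps, so $W\le N\le1+7W$.

With exponential delays $X_i$, the phases are i.i.d. with a continuous law, which comparisons cannot distinguish from the uniform one. The $\lceil X_i\rceil$ are geometric and independent of the phases, and $W\le N\le1+7\sum_{i\le W}\lceil X_i\rceil$. The moment bound follows by conditioning on $W$. ∎

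Phase programs have no arithmetic. We obtain it from the law of large numbers, using $z\in(0,1)$ as a step size. Fix an integer $q\ge2$ and define three routines.

- **Up**$(y)$: Set $w:=1$. Repeat "draw $u$; if $y<u<w$, set $w:=u$; toss $z$" until $q+1$ heads have occurred. If $w$ was never overwritten, report *overflow*. Otherwise swap $y$ and $w$.
- **Down**$(x)$: The mirror image of Up. It moves $x$ to the nearest draw below it or reports *underflow*.
- **Scale**$(x,\beta/\alpha)$, for $\beta/\alpha\in\{1/2,\,2/1,\,3/4\}$: Set $y:=0$. Alternate $\alpha$ calls of Down$(x)$ with $\beta$ calls of Up$(y)$. At the first underflow, swap $x$ and $y$ and return. If an overflow comes first, report it.

Put $\theta=z^{1/4}$. A call of Scale on the value $x$ is *accurate* if it either returns a value within $12\theta$ of $\beta x/\alpha$, or overflows while $\beta x/\alpha\ge1-12\theta$.

**Lemma 5.** A call of Scale is inaccurate with probability $O(z^{q/4})$ and uses $O(z^{-2})$ draws in expectation. The constants depend only on $q$.

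The proof is in App. A.5.

Now fix a two-counter machine started with both counters at zero. Its instructions are increment, "branch if zero, else decrement", and halt. Halting is undecidable [18]. As is usual for timed models (e.g. [2]), we encode a counter value $v$ geometrically, by $x_i\approx\frac34 2^{-v}$.

- To *reset* $x_i$, set it to $1$ and scale by $3/4$.
- To increment, scale by $1/2$.
- To test and decrement, scale by $2$. On overflow, reset $x_i$ and take the zero branch.

An *attempt* resets both counters and simulates the machine. Before each instruction other than halt, it gives up with probability $1-2^{-q}$. It also gives up if a reset or an increment overflows. It *succeeds* if it reaches halt.

A *round* repeats attempts until one succeeds, subject to a watchdog. Before each draw of an attempt, the watchdog tosses $z$ four times, and the round *fails* if all four are heads. A round therefore uses at most $5\,\mathrm{Geo}(z^4)$ draws.

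Let $t(z)=\lfloor\log_2(1/(192\,\theta))\rfloor$.

**Lemma 6.**

(a) If the machine does not halt within $t(z)$ instructions, then a round succeeds with probability at most $c_1z^{q/4-4}$, where $c_1$ depends only on $q$.

(b) If the machine halts, then the success probability tends to $1$ as $z\to0$.

The proof is in App. A.6. It is essential that $q$ controls the exponent of the error, while the exponent of a round's cost is always $4$.

### 4.2 Hiding a Large Reward

Set
$$r=4K+1,\qquad m=2K(r+1),\qquad q=2m+16.$$
Choose $j_0\ge1$ with $c_1m\,(\frac m{m+1})^{j_0}\le\frac12$. All these constants depend only on $K$. To *shrink* $z$ is to replace it by the largest of the next $m$ draws that fall below it, using $w$ as scratch space. Our program is:

1. Set $z:=1$ and shrink $z$ a total of $j_0$ times.
2. Stop with probability $r/m$.
3. Shrink $z$ and run a round. If it fails, go to line 2.
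4. Toss $z$ in blocks of $r+1$ until a block consists only of heads. Then stop.

**Proposition 2.** For every machine, $\mathbb E(W^K)<\infty$. If the machine halts after $h$ instructions, then $\mathbb E(W)\ge h$.

*Proof (sketch, full proof in App. A.7).* Step size $z$ is reached with probability about $z^r$. This outweighs the $K$-th power of a round's cost $z^{-4}$, but not the cost $z^{-r-1}$ of line 4. False successes are too rare to make the $K$-th moment infinite. If the machine halts, a round succeeds soon after $z$ is small enough, so much smaller values of $z$ are rarely reached.

*Proof of Theorem 3.* Suppose $\mathcal A$ exists. Given a machine, Lemma 4 and Proposition 2 let us compute an automaton $M\in\mathcal M_K$. Simulating $M$ gives $\mathcal A$ no additional power, since delays can be generated digit by digit from coin flips. So the statement
$$\mathbb P(\mathcal A(M,k)\le v)>\tfrac12$$
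is semi-decidable, by enumerating finite sequences of coin flips. By (ii), it holds for some $k,v\in\mathbb N$, and we can search for such a pair. By (i), $v\ge E_{\diamond G}\ge\mathbb E(W)$. Hence the machine halts within $v$ instructions or never, which decides the halting problem. ∎

### 4.3 Discussion

On $\mathcal M_K$, the converging lower bounds of [9] have no counterpart from above. Moreover, the number of samples after which they are $\varepsilon$-close cannot be computed from the model, since adding $\varepsilon$ would give an upper bound. For $K\ge2$, the central limit theorem applies to every model in $\mathcal M_K$, yet no rule for choosing the sample size makes the normal interval sound on this class.

**Remark 1.** Remove line 2 from the program. By the estimates at the end of App. A.7, it then stops with probability $1$ if the machine halts, and with probability at most $\frac12$ otherwise. For elementary SA, the conjecture's hypothesis of almost-sure reachability is thus undecidable, whereas geometric path lengths are decidable.

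**Our recommendation** is that tools should not accept almost-sure reachability, or a finite variance, as grounds for a two-sided interval on models with several timers. Robustness is a sufficient ground that can be checked.

## 5 Conclusion

For elementary stochastic automata, the geometric path length argument of [9] applies exactly to the robust ones, which are those whose path length has all moments finite. Promising any fixed number of moments instead makes sound SMC impossible. With at most one timer, almost-sure reachability is enough, even for heavy-tailed delays of finite mean. We leave open whether Theorem 3 holds with two to five timers, and whether practical constants can be obtained for robust models.

## A Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* For (a), let $J$ be the whole circle and take a shortest $G$-avoiding trace from the initial configuration to the orbit of $\xi$. For (b), take a shortest confined trace from $\xi$ to $G$.

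Suppose two of its configurations, paired with $J$, lie in the same region. Then some $\varphi\in\Phi$ preserves $J$ and maps the later one to the earlier one. Applying $\varphi$ to the remainder of the trace gives a shorter trace, a contradiction. So there are at most $D$ moves.

A move that lasts longer than $B$ starts in a configuration without deadlines and has non-integer duration. Shifting its target and everything after it by an integer reduces the duration below $1$ and changes no phase.

Finally, go through the fresh times in order. Suppose one repeats an earlier phase. Choose a small arc in $J$ around this phase that contains no other phase of that move or of its source configuration. To this move and all later ones, apply a map in $\Phi$ that is the identity outside the arc and sends the phase to an unused one. This preserves the earlier moves, confinement and the bound $B$. The result is generic. ∎

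*Proof of Lemma 2.* Displacing each fresh time by less than $\eta$ preserves the order among the integer translates of the fresh times and of the times of $\xi$. Every such displacement is therefore realised by some $\varphi\in\Phi$ that fixes $\xi$, and $\varphi(\rho)$ is a trace.

Let $t$ be the current time of $\xi$. At most $n+nD=K_0$ random delays are involved: those of the free clocks running in $\xi$, and those started in $\rho$. We prescribe a window for the expiry time of each. If that expiry time is a fresh time of $\rho$, the window is its open $\eta$-neighbourhood. Otherwise the delay belongs to a free clock that does not expire in $\rho$, and the window is $(t+H+1,t+H+2)$. If all expiry times fall in their windows and all triples are drawn as in $\rho$, then by induction on the moves the execution follows some $\varphi(\rho)$.

Reveal the delays in the order in which they start. Since every displacement gives a trace, each window corresponds to an interval of delays of length at least $\eta$, inside both the support and $[0,A+H+2]$. This holds whatever values the earlier delays took within their windows. A new delay thus meets its window with probability at least $\omega(\eta,A+H+2)$.

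Given the history, the delays of the running free clocks are independent and conditioned only on exceeding their ages. Their windows lie after $t$, so this conditioning can only increase the probability. Exponential clocks may be regarded as having age $0$. The triples contribute a factor of at least $p_{\min}^D$. ∎

### A.2 Theorem 1

*Decidability.* Whether a move confined to $J$ leads from $(\xi,J)$ into a given region depends only on the region of $(\xi,J)$. It can be determined by trying the finitely many relative positions of the fresh times. Both the reachability of $\xi$ up to $\Phi$ and the existence of a confined trace to $G$ are therefore reachability questions in computable finite graphs.

*Part (a).* In an elementary SA, every index $i<N$ is $0$-calm. Apply Lemma 3 at $i=0,D,2D,\dots$

*Part (b).* Let $\xi$ and its gap $J$ violate robustness. Every $\Phi$-image of this pair also lacks a confined trace to $G$. By Lemma 1(a), we may thus assume that $\xi$ is reached by a generic trace $\rho$ with at most $D$ moves. Let $\delta\in(0,1]$ be a lower bound on the distances between distinct phases of $\rho$, including $0$.

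For $0<g\le\frac12$, let $\varphi_g\in\Phi$ fix $0$, have slope $g$ outside $J$, and have constant slope at least $1$ on $J$. Distinct phases of $\varphi_g(\rho)$ are at least $\delta g$ apart, and its duration exceeds that of $\rho$ by at most $1$.

For uniform and exponential laws and fixed $H$, we have $\omega(\eta,H)=\Omega(\eta)$. Apply Lemma 2 to $\varphi_g(\rho)$ with $\eta=\delta g/2$. With probability $\Omega(g^{K_0})$, the execution avoids $G$ and reaches $\psi(\xi)$ for some $\psi\in\Phi$ such that the complement of $\psi(J)$ has length at most $g+2\eta\le2g$.

Condition on such a history. The goal cannot be reached until some fresh phase falls outside $\psi(J)$. The fresh times of the next $k$ steps come from at most $n(k+1)$ delays, counting the running exponential clocks, which we regard as restarted. The expiry phase of each has conditional density at most $F=1+\lambda$, where $\lambda$ is the largest rate, or $0$ if there is none. So $G$ is reached in these $k$ steps with probability at most $2gFn(k+1)$.

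Choosing $g=1/(4Fn(k+1))$ gives $\mathbb P(N>k)=\Omega(k^{-K_0})$. Then $\sum_k k^{K_0-1}\mathbb P(N>k)$ diverges, so $\mathbb E(N^{K_0})=\infty$. The equivalences follow. ∎

### A.3 Theorem 2

*Steps per unit of time.* Compute $\tau\in(0,1)$ with $\mu_c([0,\tau])\le1/(2n)$ for all $c$, and let $\Lambda=2n/\tau$. Condition on everything sampled up to some stopping time, and count subsequent steps only until no clock is running.

A step in the next $\tau$ time units is caused either by one of at most $n$ clocks already running, or by a new delay of length at most $\tau$. Each step starts at most $\frac12$ such delays in expectation. So the expected number of steps in this window is at most $n(1+\frac12+\frac14+\dots)=2n$. Over the next $u$ time units, it is at most $\Lambda(u+1)$.

Define
$$\kappa(A)=\Lambda\max_{c\text{ free}}\mathbb E(X_c+1;\,X_c>A),\qquad X_c\sim\mu_c,$$
with $\kappa=0$ if there is no free clock. This function is computable and tends to $0$. Consider one start of a free clock, and condition on everything before its delay is drawn. By the previous paragraph, the expected number of indices at which it is still running with age above $A$ is at most $\kappa(A)$. Fix $A$ with $n\kappa(A)\le\frac12$, and put $p=p_A$.

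*Counting indices.* For $k\in\mathbb N$, let $N_k=\min(N,k)$ and $f_k(t)=\mathbb E((N_k-t)^+)$. This is the expected number of indices $i$ with $t\le i<N_k$. Each such index is of one of three types.

1. *It is $A$-calm.* Take the first such index, then the first one at least $D$ later, and so on. Each selected index accounts for at most $D$ calm indices. By Lemma 3, it is the last one selected with probability at least $p$. This type contributes at most $\mathbb P(N>t)\,D/p$.

2. *A free clock started after step $t$ has age above $A$.* There are at most $n(N_k-t)^+$ relevant starts, and whether a start is relevant is known before its delay is drawn. This type contributes at most $n\kappa(A)f_k(t)\le f_k(t)/2$.

3. *A free clock started no later than step $t$ is still running.*

For $t=0$ the third type does not occur. Hence $f_k(0)\le2D/p$ for all $k$, and so $\mathbb E(N)\le U:=2D/p$.

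For $t\ge1$, fix any $A'$ and split the third type. If the clock has age at most $A'$, then the index lies within $A'$ time units of step $t$, and some clock has been running throughout. These indices contribute at most $\mathbb P(N>t)(1+\Lambda(A'+1))$. If its age exceeds $A'$, then summing over all starts before step $N$ bounds the contribution by $nU\kappa(A')$.

Using $\mathbb P(N>t)\le U/t$ and letting $k\to\infty$, we obtain
$$\mathbb E((N-t)^+)\le\frac{2U}{t}\Bigl(\frac Dp+1+\Lambda(A'+1)\Bigr)+2nU\kappa(A').$$
If $N>2t$, then $N+1\le2(N-t)$. Therefore $\mathbb E(\mathit{PR};N>2t)\le2r_{\max}\mathbb E((N-t)^+)$. Choosing first $A'$ and then $t$ makes this smaller than $\varepsilon$. ∎

### A.4 Proposition 1

From every reachable configuration, some trace leads to $G$. Otherwise, by Lemmas 1(a) and 2, the execution would with positive probability reach a $\Phi$-image of that configuration and never enter $G$.

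Let $\xi$ be reachable and let $J$ be a gap of $\xi$. Build a trace confined to $J$ by always advancing to the earliest deadline. Give each started bounded clock $c$ a deadline with a new phase in $J$ and a delay of at least $|J|/2$. If the current phase is in $J$, a delay just below $b_c$ does this. Otherwise, aim for the second half of $J$.

All new delays are bounded away from zero, so time diverges. We therefore reach $G$, or a configuration without deadlines, or a time later than all deadlines of $\xi$. In the first case we are done. In the other two, call the configuration $\xi'$.

At most one phase of $\xi'$ lies outside $J$. This is clear if $\xi'$ has no deadlines. Otherwise, all its bounded clocks have phases in $J$. If the current phase is in $J$, only the timer's phase can be outside. If it is not, then the timer has just expired, so it is either idle or has the current phase.

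It follows that every gap of $\xi'$ meets $J$. Indeed, a gap disjoint from $J$ would have both endpoints outside $J$. They would coincide, and the gap would be the whole circle minus a point.

Since $\xi'$ is reachable, Lemma 1(b) gives a generic trace from $\xi'$ to $G$. Choose $\varphi\in\Phi$ that fixes $\xi'$ and, within each gap of $\xi'$, moves the finitely many fresh phases into $J$. The image of this trace completes a confined trace from $\xi$ to $G$. ∎

### A.5 Lemma 5

The number $\nu$ of iterations in Up$(y)$ is a sum of $q+1$ independent $\mathrm{Geo}(z)$ variables. It is independent of the candidates $u_1,u_2,\dots$ for $w$. Let $\Delta=\min_{i\le\nu}((u_i-y)\bmod1)$. Then Up adds $\Delta$ to $y$, and overflows if $y+\Delta\ge1$. The law of $\Delta$ does not depend on $y$:
$$\mathbb P(\Delta>d)=\mathbb E((1-d)^\nu)=\Bigl(\frac{z(1-d)}{z(1-d)+d}\Bigr)^{q+1}\le(1+d/z)^{-q-1}\qquad(0\le d\le1).$$
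The same law governs Down. Thus $\mathbb E(\Delta^q)=O(z^q)$ and $\mathbb P(\Delta>z/2)\ge2^{-q-1}$. The mean $\bar\Delta$ lies in $[2^{-q-2}z,\,z]$.

It follows that Scale makes $O(1/z)$ calls in expectation. Each call uses $2(q+1)/z$ draws on average, so Wald's identity gives the cost bound.

For i.i.d. centred variables $Y_i$, the inequalities of Doob and Marcinkiewicz–Zygmund [11] give
$$\mathbb P\bigl(\max\nolimits_{i\le H}|Y_1+\dots+Y_i|>\theta\bigr)\le C_q\,H^{q/2}\,\mathbb E(|Y_1|^q)\,\theta^{-q}.$$
Apply this with $Y_i=\Delta_i-\bar\Delta$ and $H=\lceil2/\bar\Delta\rceil=O(1/z)$, separately to the up-steps and the down-steps. Except with probability $O(z^{q/4})$, the first $H$ partial sums of both sequences are within $\theta$ of their means. Assume this holds.

Both $H$-th sums exceed $1$, so Scale uses no later term. Each single step is at most $\bar\Delta+2\theta\le3\theta$. At any moment, let $X$ and $Y$ be the total lengths of the down-steps and up-steps so far. The number of up-steps differs from $\beta/\alpha$ times the number of down-steps by at most $\beta\le3$. Hence
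$$|Y-\beta X/\alpha|\le\theta+3\bar\Delta+2\theta\le6\theta.$$
At an underflow, $x\le X\le x+3\theta$, so the result $Y$ is within $12\theta$ of $\beta x/\alpha$. At an overflow, $Y\ge1$ and $X\le x$, so $\beta x/\alpha\ge1-6\theta$. In both cases the call is accurate. ∎

### A.6 Lemma 6

Ignore the watchdog at first, and assume $t(z)\ge0$. Suppose all calls of Scale in an attempt are accurate. We claim that the first $t\le t(z)$ instructions are simulated correctly, and leave both registers within $e_t=(2^{t+1}-1)\cdot12\theta$ of their ideal values.

This holds for $t=0$. For the induction step, note that $e_t=2e_{t-1}+12\theta\le\frac18$. Resets and increments cannot overflow, since their targets are at most $\frac34$. For a non-zero counter, $2x_i\le\frac34+2e_{t-1}<1-12\theta$, so doubling does not overflow. For a zero counter, $2x_i-12\theta\ge\frac32-e_t>1$, so it must overflow. In every case the new error is at most $e_t$.

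An attempt calls Scale at most four times in expectation. By Lemma 5, it contains an inaccurate call with probability $O(z^{q/4})$.

*Part (a).* Success requires an inaccurate call or more than $t(z)$ instructions. The latter has probability at most $2^{-q(t(z)+1)}\le(192\,\theta)^q$. An attempt therefore succeeds with probability at most $c_1z^{q/4}$. Taking $c_1\ge192^q$ makes this true also when $t(z)<0$.

The $i$-th attempt starts only if the first $i-1$ watchdog tests pass. This has probability $(1-z^4)^{i-1}$, independently of the attempts. Summing over $i$ gives the bound $c_1z^{q/4-4}$.

*Part (b).* Let the machine halt after $h$ instructions. For small $z$, we have $t(z)\ge h$, and each attempt succeeds with probability at least $2^{-qh}-O(z^{q/4})\ge2^{-qh-1}$. By Lemma 5 and Wald's identity, the expected number of draws up to the first success is $O(2^{qh}z^{-2})$. The watchdog intervenes earlier with probability $O(2^{qh}z^2)$, which tends to $0$. ∎

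### A.7 Proposition 2

Let $s=1-r/m$. A shrink multiplies $z$ by an independent factor $V$ with density $mv^{m-1}$ on $(0,1)$, so $\mathbb E(V^{-a})=m/(m-a)$ for $a<m$. The number of draws it uses is a sum of $m$ variables $\mathrm{Geo}(z)$, independent of $V$.

Let $Z_0$ be the value of $z$ after line 1, and let $Z_j=Z_0V_1\cdots V_j$. Let $A_j$ be the event that the $j$-th round is run, and $S_j\subseteq A_j$ the event that it is run and succeeds. The event $A_j$ requires that the first $j$ decisions in line 2 are to continue. This has probability $s^j$, independently of all $Z_i$. Note that $q/4-4=m/2=K(r+1)$.

*Moments of lines 1 to 3.* Line 1 has a finite $K$-th moment because $K<m$. Let $W_j$ be the number of draws in the $j$-th execution of line 3, with $W_j=0$ outside $A_j$. Then
$$\mathbb E(W_j^K)=O\bigl(s^j\,\mathbb E(Z_j^{-4K})\bigr)=O\Bigl(\Bigl(\frac{m-r}{m-4K}\Bigr)^j\Bigr).$$
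Since $r>4K$, Minkowski's inequality shows that $\sum_jW_j$ has a finite $K$-th moment.

*Moments of line 4.* On $S_j$, this line uses $(r+1)\,\mathrm{Geo}(Z_j^{r+1})$ draws. The $S_j$ are disjoint, so it suffices to prove
$$\sum_j\mathbb E(Z_j^{-m/2};S_j)<\infty.$$
If the machine does not halt, Lemma 6(a) bounds the $j$-th term by $c_1s^j$.

If it halts, Lemma 6(b) gives $z_*>0$ such that rounds with $z\le z_*$ fail with probability at most $\frac14$. The $j$-th term is at most $u_j=\mathbb E(Z_j^{-m/2};A_j)$, which is finite. Since $\mathbb E(V^{-m/2})=2$,
$$u_{j+1}\le2\,\mathbb E(Z_j^{-m/2};A_j\setminus S_j)\le\tfrac12u_j+2z_*^{-m/2}s^j.$$
Hence $\sum_ju_j<\infty$. In both cases, $\mathbb E(W^K)<\infty$.

*The expectation.* Let the machine halt after $h$ instructions. Let $\mathbb Q$ be the law of the process in which line 2 is omitted and $V_1,V_2,\dots$ have density
$$(m-r)v^{m-r-1}=s\,v^{-r}\cdot mv^{m-1}.$$
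Counting only the draws of line 4 gives
$$\mathbb E(W)\ge\sum_j\mathbb E(Z_j^{-r-1};S_j)=\sum_j\mathbb E_{\mathbb Q}(Z_0^{-r}Z_j^{-1};S_j)\ge\sum_j\mathbb E_{\mathbb Q}(Z_j^{-1};S_j).$$

Under $\mathbb Q$ we have $Z_j\to0$, so by Lemma 6(b) some round succeeds almost surely. By Lemma 6(a), the probability that this happens in a round with $t(Z_j)<h$ is at most
$$c_1\sum_{j\ge1}\mathbb E_{\mathbb Q}(Z_j)\le c_1\sum_{j\ge1}\Bigl(\frac m{m+1}\Bigr)^{j_0+j}=c_1m\Bigl(\frac m{m+1}\Bigr)^{j_0}\le\frac12.$$
Both estimates also hold for the original density of the $V_j$, and the second holds with $h=\infty$ for a machine that does not halt. This gives Remark 1.

With $\mathbb Q$-probability at least $\frac12$, the successful round thus has $t(Z_j)\ge h$, and hence $Z_j^{-1}\ge2^{h+1}\ge2h$. Therefore $\mathbb E(W)\ge h$. ∎
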